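# A short convergence proof for a DY-type spectral conjugate gradient method for nonlinear monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Aji, Kumam, Awwal, Yahaya and Sitthithakerngkiet introduced a Dai–Yuan (DY) type projection method for monotone equations with a convex constraint. Their main theorem states that $\liminf\|F(x_k)\|=0$ if $F$ is monotone and Lipschitz continuous and a solution exists. We give a short proof that never uses the formula for the conjugate gradient direction, because the test that selects this direction already bounds the residual by the preceding step. Under the same assumptions and for all admissible parameters, we show that every infinite sequence generated by the method satisfies $\|F(x_k)\|\to0$ and converges to a solution. An example shows that the sufficient descent lemma behind the original proof is false and that the line search can fail. A simple safeguard removes this failure.

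**Keywords:** nonlinear monotone equations; spectral conjugate gradient method; projection method; global convergence

**Mathematics Subject Classification:** 65H10, 65K05, 90C30

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz continuous. We study the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

which is assumed to have a solution. Large instances occur, for example, in sparse signal recovery, where methods that only evaluate $F$ are attractive.

Many such methods descend from the work of Solodov and Svaiter [1], in which a line search finds a hyperplane separating the current point from the solutions. Zhang and Zhou [2] combined this technique with spectral gradient directions, and Yu et al. [3] treated convex constraints. Liu and Feng [4] used a DY-type direction; their descent estimate was later revisited by Abdullahi et al. [5]. Aji et al. [6] then proposed to switch between the direction of [3] and a hybrid direction built from the DY parameter and a modified conjugate descent parameter. Their main result [6, Theorem 2.8] is that $\liminf_{k\to\infty}\|F(x_k)\|=0$.

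The argument in [6], the only one for this algorithm that we know of, follows the usual pattern. It derives a sufficient descent inequality and an upper bound for the directions. It then bounds the iterates, the trial points and their residuals, estimates the step length, and concludes by contradiction.

General treatments also begin by controlling every direction. The framework of Ou and Li [7], in the form used by Jin et al. [8], assumes sufficient descent and a norm bound. Gonçalves and Menezes [9] safeguard the directions, and Kimiaei et al. [10] enforce angle and scaling conditions. The recent analysis of Hamiss et al. [11] also starts from sufficient descent. These results do not apply directly to the method of [6], whose hybrid direction need not be a descent direction (Example 3.1).

Our proof rests on a different observation. The hybrid direction is selected only if $\|F(x_k)\|$ is at most a constant multiple of $\|x_k-x_{k-1}\|$, and the projection step makes the latter tend to zero whatever the directions are. Hence the only direction that needs analysis is a positive multiple of $-F(x_k)$. The contributions are the following.

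- We prove [6, Theorem 2.8] from two short lemmas, with no extra assumption or parameter restriction. This needs no descent or norm estimate for the hybrid direction, no boundedness argument and no argument by contradiction.
- The same lemmas show that every infinite sequence generated by the method converges to a solution, and they give an explicit iteration bound.
- We show that the line search of [6] can fail, and we give a safeguard that prevents this without changing any infinite run.

Several ingredients are known. Lemma 2.4 is the projection estimate of [1] with a relaxation factor. The bound on the spectral parameter and the use of the last rejected trial step are standard [2, 3, 6]. The principle that short steps push a conjugate gradient method back toward steepest descent appears, for minimization, in Powell [12] and in Gilbert and Nocedal [13]. What we add is the use of the switching test to remove the hybrid direction from the analysis.

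Section 2 contains the algorithm and the complete proof. Section 3, on which the proof does not depend, gives the example and the safeguard. Section 4 concludes.

## 2. Algorithm: Statement and convergence result

We first fix the notation and the assumptions. The norm is Euclidean.

**Definition 2.1.** *For $x\in\mathbb R^n$, the projection $P_\Omega(x)$ is the point of $\Omega$ nearest to $x$.*

We use the standard inequality

$$\|P_\Omega(x)-y\|\le\|x-y\|,\qquad x\in\mathbb R^n,\ y\in\Omega. \tag{2.1}$$

The assumptions are those of [6].

- (A1) $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.
- (A2) There is $L>0$ such that $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.
- (A3) Problem (1.1) has a solution.

Write $F_k=F(x_k)$, $s_{k-1}=x_k-x_{k-1}$ and $Y_{k-1}=F_k-F_{k-1}$. For a fixed $r>0$, the spectral parameter is

$$\nu_k=\frac{\|s_{k-1}\|^2}{s_{k-1}^TY_{k-1}+r\|s_{k-1}\|^2}.$$

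By (A1) and (A2), $0\le s_{k-1}^TY_{k-1}\le L\|s_{k-1}\|^2$. So $\nu_k$ is defined exactly when $s_{k-1}\neq0$, and then

$$\nu_k\ge\frac1{L+r}. \tag{2.2}$$

**Algorithm 2.2** (Aji et al. [6]).

**Step 0.** Take $x_0\in\Omega$, $\theta_k\in(0,1)$, $\kappa\in(0,1]$, $\beta\in(0,1)$, $\mu>1$, $\delta\in(0,2)$, $c\ge1$, $r,\sigma,\gamma>0$ and $Tol\ge0$. Put $k=0$.

**Step 1.** Stop if $\|F_k\|\le Tol$.

**Step 2.** If $k=0$, put $d_0=-F_0$. If $k\ge1$ and

$$Y_{k-1}^Td_{k-1}>\mu\|F_k\|\|d_{k-1}\|, \tag{2.3}$$

use the hybrid direction

$$d_k=-\nu_kF_k+\left[\frac{(1-\theta_k)\|F_k\|^2}{Y_{k-1}^Td_{k-1}}+\frac{\theta_k\|F_k\|^2}{\max\{-F_k^Td_{k-1},\gamma\|d_{k-1}\|\}}\right]d_{k-1}. \tag{2.4}$$

If $k\ge1$ and (2.3) fails, put $d_k=-\nu_kF_k$.

**Step 3.** Let $\Lambda_k$ be the largest $t\in\{\kappa,\kappa\beta,\kappa\beta^2,\dots\}$ for which

$$-F(x_k+td_k)^Td_k\ge\sigma t\|d_k\|^2\min\{1,\|F(x_k+td_k)\|^{1/c}\}. \tag{2.5}$$

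**Step 4.** Put $z_k=x_k+\Lambda_kd_k$. Stop if $F(z_k)=0$. Otherwise put

$$x_{k+1}=P_\Omega\left[x_k-\delta\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right].$$

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 2.3.** The choice $d_0=-F_0$ is that of [6, (2.8)]. Like [6, Theorem 2.8], our theorem is a statement about $k\to\infty$, so it concerns infinite sequences generated by the algorithm. For this reason we also allow $Tol=0$. Finite runs are discussed in Remark 2.7 and Section 3.

Call iteration $k$ *completed* if it produces $x_{k+1}$. For such $k$, set

$$u_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad a_k=u_k^T(x_k-z_k).$$

Then $a_k\ge0$ by (2.5), and $x_{k+1}=P_\Omega(x_k-\delta a_ku_k)$. The number $a_k$ is the distance from $x_k$ to the separating hyperplane.

**Lemma 2.4.** *Assume (A1), and let $\tilde x$ solve (1.1). For every completed iteration $k$, we have $\|s_k\|\le\delta a_k$ and*

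$$\|x_{k+1}-\tilde x\|^2\le\|x_k-\tilde x\|^2-\delta(2-\delta)a_k^2. \tag{2.6}$$

*Proof.* The first claim is (2.1) with $y=x_k$. Since $F(\tilde x)=0$, monotonicity gives $u_k^T(z_k-\tilde x)\ge0$, that is, $u_k^T(x_k-\tilde x)\ge a_k$. Hence, by (2.1),

$$\|x_{k+1}-\tilde x\|^2\le\|x_k-\tilde x-\delta a_ku_k\|^2\le\|x_k-\tilde x\|^2-2\delta a_k^2+\delta^2a_k^2.\qquad\square$$

**Lemma 2.5.** *Assume (A1)–(A3), and put*

$$K=L+\max\left\{\frac{L+r}{\kappa},\frac{L+\sigma}{\beta}\right\},\qquad C=\min\left\{\frac{\mu}{L\delta},\frac{\sigma}{K^2}\right\}.$$

*For every completed iteration $k\ge1$,*

$$C\min\{\|F_k\|,\|F_k\|^2\}\le a_{k-1}+a_k. \tag{2.7}$$

*Proof.* *Case 1: (2.3) holds.* Then $d_{k-1}\ne0$. The Cauchy–Schwarz inequality, (A2) and Lemma 2.4 give

$$\mu\|F_k\|<\|Y_{k-1}\|\le L\|s_{k-1}\|\le L\delta a_{k-1},$$

which implies (2.7).

*Case 2: (2.3) fails.* Then $d_k=-\nu_kF_k\neq0$. Put $\rho=\Lambda_k\|d_k\|=\|x_k-z_k\|$ and $w=\|F(z_k)\|$.

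If $\Lambda_k=\kappa$, then $\|F_k\|\le(L+r)\rho/\kappa$ by (2.2). Otherwise $t=\Lambda_k/\beta$ violates (2.5), so by (A2),

$$\sigma t\|d_k\|^2>-F(x_k+td_k)^Td_k\ge\|F_k\|\|d_k\|-Lt\|d_k\|^2,$$

and thus $\|F_k\|\le(L+\sigma)\rho/\beta$. In both situations $\|F_k\|+L\rho\le K\rho$. Since $w\le\|F_k\|+L\rho$, both $\|F_k\|$ and $w$ are at most $K\rho$.

Now take $t=\Lambda_k$ in (2.5), multiply by $\Lambda_k/w$, and use $\min\{1,w^{1/c}\}\ge\min\{1,w\}$. This yields

$$a_k\ge\sigma\min\left\{\frac{\rho^2}{w},\rho^2\right\}\ge\sigma\min\left\{\frac{\rho}{K},\rho^2\right\}\ge\frac{\sigma}{K^2}\min\{\|F_k\|,\|F_k\|^2\}.\qquad\square$$

**Theorem 2.6.** *Assume (A1)–(A3), and let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.2. Then*

$$\lim_{k\to\infty}\|F(x_k)\|=0. \tag{2.8}$$

*Moreover, $\{x_k\}$ converges to a solution of (1.1).*

*Proof.* Let $\tilde x$ be a solution. Summing (2.6) gives

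$$\delta(2-\delta)\sum_k a_k^2\le\|x_0-\tilde x\|^2. \tag{2.9}$$

So $a_k\to0$, and (2.8) follows from (2.7). This already proves [6, Theorem 2.8].

For the additional claim, (2.6) shows that $\{x_k\}$ is bounded, so it has a cluster point $\bar x\in\Omega$. By (2.8) and continuity, $F(\bar x)=0$. Then (2.6) with $\tilde x=\bar x$ shows that $\|x_k-\bar x\|$ is nonincreasing. It tends to zero along a subsequence, so $x_k\to\bar x$. $\square$

**Remark 2.7.** Assume (A1)–(A3), let $Tol=\varepsilon\in(0,1]$, and suppose that iterations $0,\dots,N$ are completed. Then (2.7) gives $C^2\varepsilon^4\le2a_{k-1}^2+2a_k^2$ for $1\le k\le N$. Since (2.9) holds for the sum over the completed iterations,

$$N\le\frac{4\|x_0-\tilde x\|^2}{\delta(2-\delta)C^2\varepsilon^4}.$$

## 3. Numerical example and a safeguard

The original proof relies on [6, Lemma 2.4], which asserts that $F_k^Td_k\le-\tau\|F_k\|^2$ with $\tau>0$. For the hybrid direction, the constant given there is $\tau=1/(L+r)-1/\mu$. It is positive only if $\mu>L+r$, which is not among the hypotheses. The next example shows that the assertion fails even under this extra condition.

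**Example 3.1.** Let $\Omega=\mathbb R$, $F(x)=0.95x$ and $x_0=100$. Use the parameters of [6, Section 3]:

$$r=0.001,\quad\theta_1=\tfrac12,\quad\mu=1.9,\quad\gamma=0.9,\quad\sigma=0.02,\quad c=2,\quad\kappa=1,\quad\beta=0.7,\quad\delta=1.1,$$

with $Tol=10^{-6}$. Assumptions (A1)–(A3) hold with $L=0.95$, and $\mu>L+r$.

We have $d_0=-95$, and $t=1$ is accepted because $4.75\cdot95\ge0.02\cdot95^2$. Hence

$$z_0=5,\qquad x_1=-4.5,\qquad F_1=-4.275,\qquad Y_0=-99.275.$$

Since $99.275>1.9\cdot4.275$, the test (2.3) holds, and (2.4) gives

$$d_1=\frac{4.275}{0.951}-\frac{4.275^2}{2\cdot99.275}-\frac{4.275^2}{2\cdot0.9}<4.5-10<0.$$

Thus $F_1d_1>0$. Furthermore, $F(x_1+td_1)<0$ for all $t>0$. The left side of (2.5) is therefore always negative, and no step is accepted.

So Algorithm 2.2 can break down before it meets a stopping test. Because our proof does not use (2.4), the usual remedy of restarting at a non-descent direction requires no new convergence analysis.

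**Proposition 3.2.** *Assume (A1)–(A3). Add to Step 2 the following rule: if the direction (2.4) satisfies $F_k^Td_k\ge0$, replace it by $-\nu_kF_k$. Then:*

1. *The modified algorithm either stops in Step 1 or Step 4, or generates an infinite sequence.*
2. *Theorem 2.6 and Remark 2.7 hold for the modified algorithm.*
3. *The rule changes no infinite run of Algorithm 2.2.*

*Proof.* (1) We argue by induction. Suppose that iteration $k$ reaches Step 2, with $s_{k-1}\ne0$ if $k\ge1$. The denominators in (2.4) are positive whenever (2.3) holds, so $d_k$ is defined. By the rule and (2.2), $F_k^Td_k<0$. As $t\downarrow0$, the left side of (2.5) tends to $-F_k^Td_k>0$ and the right side tends to $0$. Hence $\Lambda_k$ exists. If the algorithm does not stop in Step 4, then $a_k>0$ by (2.5), and (2.6) gives $s_k\ne0$.

(2) The proof of Lemma 2.4 is valid for any direction. The rule acts only in Case 1 of Lemma 2.5, where $d_k$ is not used. All proofs in Section 2 therefore apply unchanged.

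(3) In an infinite run every $\nu_{k+1}$ is defined, so $s_k\ne0$, and $a_k>0$ by Lemma 2.4. Monotonicity then gives $F_k^Td_k\le F(z_k)^Td_k<0$, so the rule is never applied. $\square$

## 4. Conclusions

For a solvable problem with a monotone and Lipschitz continuous mapping, the convergence theorem of Aji et al. follows from two facts. The distances $a_k$ to the separating hyperplanes are square summable, and each residual $\|F_k\|$ with $k\ge1$ is controlled by $a_{k-1}$ or by $a_k$. The switching test gives the first kind of control and the line search gives the second. Consequently, Theorem 2.6 remains true if (2.4) is replaced by any other formula, provided that the test (2.3) is kept.
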